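# Lapses of Effort before the Capacity Trap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the repeated audit game of Lukyanov (2026), a long enough run of missed audits forces a strategic firm to violate and a functioning inspector to exert high effort. This paper determines what can happen earlier in the run when detection is weak. We take the detection probability $d$ to be small, holding fixed the discount factor, the audit rates, and both one-period incentive thresholds. We assume that only high effort can deter, that the audit rates are generic, and that the priors put enough weight on a strategic firm and a constrained inspector. Any finite set of dates is then, for small $d$, exactly the set on which effort lapses in some pure-strategy equilibrium. An explicit index determines, up to a constant factor, which sets are possible at a given $d$. Silence can therefore end the trap, and can do so on the order of $\log(1/d)$ times. As $d\to0$, the shortest silence bound valid in all equilibria is an explicit fraction of Lukyanov's bound, and this fraction tends to one as the high audit rate does. In the same limit, with audit resource costs proportional to $d$, we find how pessimistic the prior must be for his finite-horizon welfare ranking to hold over the whole relationship. The ranking can be reversed at priors that satisfy all of its hypotheses.

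## 1 Introduction

An inspector who is trying as hard as it can, and is still regarded as ineffective, might be expected to keep trying after one more failed attempt. Lukyanov (2026), cited below as [L], gives a model in which this is eventually so. Missed audits persuade a firm that its inspector lacks capacity. Once that belief is strong enough, the firm violates and a functioning inspector uses high effort in every sequential equilibrium. He calls this a capacity trap, and he shows that further silence preserves it inside a sufficient region of beliefs. The silence needed to reach that region can be very long, and behavior along the way is not determined. The present paper asks whether anything more can be predicted.

We study the question when an audit seldom detects a violation. The detection probability $d$ is small, the fine is correspondingly large, and the audit cost is correspondingly small, so that the thresholds of the one-period game do not change. High effort can deter in that game and low effort cannot. The discount factor is arbitrary but fixed, the audit rates are generic, and the priors put enough weight on a strategic firm and a constrained inspector.

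The central result describes the possible patterns of effort along a silence run. Call a date a *lapse* if the run is not in the trap at that date. By [L], there are finitely many lapses. We show that no other restriction holds across games: any finite set of dates is the set of lapses of a pure-strategy equilibrium when $d$ is small enough. For a given $d$, we assign an index $I(S)$ to each set $S$ of dates. The set occurs in equilibrium if $I(S)\le c_1/d$, and only if $I(S)\le c_2/d$, where $c_1$ and $c_2$ are constants. The necessary condition covers mixed strategies and dependence on private histories.

The mechanism is a difference of scale. The direct return to an audit is of order $d$, whereas the firm's conduct affects the inspector at order one. An audit can be followed by a self-enforcing spell of compliance. If a later audit would bring such a spell and an immediate audit would not, the inspector prefers to wait. Two things limit this reward. It must grow at rate $1/\delta$ while the inspector waits. It can also be delivered only after audits have restored the inspector's reputation, so its value is at most of order $O^{-\kappa}$ when the odds of constrained capacity are $O$. The exponent $\kappa$ is explicit. The main work is to show that these are the only limits, without public randomization and at every discount factor.

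The characterization has three consequences in this regime. First, persistence under silence is a property of the sufficient region and does not extend to the trap itself. A single run can leave the trap on the order of $\log(1/d)$ times. Second, the silence bound of [L] cannot be substantially shortened in general. For the audit rates of his patient-player example, the best bound is at least 71 percent of his in the limit $d\to0$, at every discount factor. Third, his welfare comparison needs a stronger hypothesis if it is to cover the whole relationship. Odds of order $d^{-1/\kappa}$ force the trap, but a lifetime ranking requires roughly the square of those odds.

### Related literature

The closest work is [L], from which we take the model, the filtering results, and the comparison with an auxiliary decision problem. Our equilibria are consistent with his theorems, since their lapses occur outside his sufficient regions. His two-period construction shows a missed audit leading into the trap. Ours show missed audits leading out of it.

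Other work on enforcement obtains varying effort or multiple equilibria through different channels. Dilmé and Garrett (2019) derive residual deterrence from the cost of starting enforcement. Marinovic and Szydlowski (2022) find multiple equilibria when a monitor with career concerns invests in its ability. Levine (2021) gives conditions for a unique equilibrium with a reputation trap. The constrained inspector resembles the inept type of Mailath and Samuelson (2001), and the tendency of imperfect monitoring to reveal types underlies Cripps, Mailath, and Samuelson (2004).

Several of our tools are standard. Compliance spells end after a bad public signal, as in Green and Porter (1984). We construct equilibria by the set iteration of Abreu, Pearce, and Stacchetti (1990), indexed by beliefs. Replacing a public lottery by a sequence of pure actions follows the spirit of Fudenberg and Maskin (1991), although we approximate only small gains and need no patience. The exponent $\kappa$ comes from Wald's (1944) martingale. Trading detection against the fine is the comparison of Becker (1968).

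Section 2 states the model, and Section 3 bounds the inspector's continuation payoff. Section 4 characterizes lapses. Section 5 treats welfare, and Section 6 discusses scope. Appendix A constructs the continuation equilibria.

## 2 Model

### 2.1 Players, signals, and payoffs

A firm and an inspector interact at dates $t=0,1,\ldots$ and discount by $\delta\in(0,1)$. With probability $\lambda_0\in(0,1)$ the firm is committed and always complies. Otherwise it is strategic and may violate. Independently, with probability $\mu_0\in(0,1)$ the inspector is constrained and audits with probability $q$ each period. Otherwise it is functioning and chooses low or high effort, which produce an audit with probability $\underline\alpha$ or $\overline\alpha$. Types are private, and actions are private and simultaneous.

An audit detects a current violation with probability $d$. The players observe only a missed audit $\mathsf N$, a clean audit $\mathsf A$, or a detection, which ends the game. A history without detection is *active*. An undetected violation pays the firm $g>0$ and costs the inspector $\ell>0$. A detected one pays the firm $-f$ and the inspector $r\ge0$. Each audit costs the inspector $c$. Equilibrium means sequential equilibrium, which exists by [L, Proposition A.1].

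The one-period thresholds for the firm and the inspector are
$$p^*=\frac{g}{d(g+f)},\qquad a^*=\frac{c}{d(r+\ell)}.$$
An active public history is a *trap history* if all of its information sets prescribe violation and high effort, respectively, and the resulting audit probability is below $p^*$.

### 2.2 Weak detection

Write $a_0=1-\lambda_0$ and $O_0=\mu_0/(1-\mu_0)$, and put
$$F=\frac{1-q}{1-\underline\alpha},\qquad G=\frac{1-q}{1-\overline\alpha},\qquad O^*=\frac{\overline\alpha-p^*}{p^*-q},\qquad \hat a=\frac{(1-\delta)(r+\ell)a^*}{(1-\delta)r+\ell}.$$

**Assumption 2.1.** *The numbers $g,\ell,r,\delta,q,\underline\alpha,\overline\alpha,p^*,a^*,a_0$ are fixed, and $f$ and $c$ vary with $d$ so as to keep $p^*$ and $a^*$ constant. They satisfy*
$$0<q<\underline\alpha<p^*<\overline\alpha<1,\qquad 0<a^*<1,\qquad a_0>\hat a,$$
*and $F$ is not an integer power of $\overline\alpha/q$.*

One can think of an audit that samples a fraction $d$ of the firm's activity, at proportional cost, with the fine scaled up accordingly. The condition $a_0>\hat a$ is the limiting form of the prior restriction in [L, Theorem 4.4].

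We maintain the assumption throughout, and all general statements are for sufficiently small $d$. A *constant* may depend on the fixed numbers, but not on $d$, the history, or the equilibrium. The symbols $\mathcal O(\cdot)$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants.

## 3 Beliefs and incentives

### 3.1 Known results

The *state* at an active public history is $s=(a,O)$, where $a$ is the probability of a strategic firm and $O$ is the odds of a constrained inspector. Let $\sigma$ be the strategic firm's violation probability and $x$ the functioning inspector's audit probability, both averaged over private histories. The firm expects an audit with probability $p=(Oq+x)/(1+O)$. We use four results from [L].

*Filtering* [L, Lemmas 3.1 and 3.2]. Each player's belief about the opponent, and its equilibrium continuation value, depend only on its type and the public history. A missed audit leaves $a$ unchanged and multiplies $O$ by $(1-q)/(1-x)$. A clean audit multiplies $O$ by $q/x$ and replaces $a$ by $a(1-d\sigma)/(1-da\sigma)$, which lies in $[(1-d)a,a]$.

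*Deviations* [L, Sections 3.2 and 4.1]. The firm's gain from violating is $g(1-p/p^*)-\delta pdV_{\mathsf A}$, where its continuation value satisfies $0\le V_{\mathsf A}\le g/(1-\delta)$. It therefore complies if $p>p^*$ and violates if
$$p<\pi_\delta=\frac{g(1-\delta)}{d\{g+(1-\delta)f\}}.$$
Here $\pi_\delta\uparrow p^*$ as $d\to0$. Thus low effort always induces violation. High effort induces compliance if $O<O^*$. Violation is certain if $O>O^\dagger=(\overline\alpha-\pi_\delta)/(\pi_\delta-q)$, and $O^\dagger\downarrow O^*$. If the inspector has continuation values $W_{\mathsf A}$ and $W_{\mathsf N}$, its payoff from audit probability $x$ is
$$-a\sigma\ell+\delta W_{\mathsf N}+x\Psi,\qquad \Psi=-c+a\sigma d(r+\ell)+\delta\{(1-da\sigma)W_{\mathsf A}-W_{\mathsf N}\}.\tag{1}$$
All of its discounted payoffs lie in an interval that contains zero and has length $C_\delta=\max\{r-c,0\}+(\ell+c)/(1-\delta)$.

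*The auxiliary problem* [L, Lemma 4.3]. Suppose the strategic firm always violates. Let $W^\circ(a)$ be the inspector's optimal value and $\Psi^\circ(a)$ the corresponding value of $\Psi$. Put
$$T=\frac{d\{(1-\delta)r+\ell+\delta\underline\alpha c\}}{1-\delta+\delta\underline\alpha d},\qquad a^\circ=\frac cT,\qquad \rho=\frac{1-\delta+\delta\underline\alpha}{1-\delta+\delta\overline\alpha}.$$
The audit rate $x^\circ=\underline\alpha$ is optimal if $a\le a^\circ$. The rate $x^\circ=\overline\alpha$ is optimal if $a>a^\circ$, and then $\Psi^\circ(a)\ge\rho T(a-a^\circ)$. Under Assumption 2.1, $T\asymp d$ and $a^\circ\to\hat a$.

*The silence bound* [L, Theorem 4.4]. Fix $\Lambda\in(\lambda_0,1-\hat a)$. Let $M\ge1$ be the least integer with $2C_\delta\delta^{M+1}<\rho T(1-\Lambda-a^\circ)$. Set $O_I=O_F(\overline\alpha/q)^{M+1}$, where $O_F\in(O^*,O^\dagger]$ is the firm threshold of that theorem. Every history with $1-a<\Lambda$ and $O>O_I$ is a trap history in every equilibrium. Hence $K^P=\min\{k\ge0:O_0F^k>O_I\}$ missed audits suffice for entry. In our regime,
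$$O_I\asymp d^{-1/\kappa_0},\qquad \kappa_0=\frac{\log(1/\delta)}{\log(\overline\alpha/q)}.\tag{2}$$

### 3.2 The inspector's gain

Define the *gain* at a history as $u=(W-W^\circ(a))/a$, where $W$ is the inspector's value, and let $\psi(a)=\Psi^\circ(a)/a$. Fix $a_1\in(\hat a,a_0)$. There is a constant $B\ge\ell$ such that
$$|\psi(a)|\le Bd\quad(a\ge a^\circ/2),\qquad \psi(a)\ge d/B\quad(a\ge a_1).\tag{3}$$
The second bound follows from the auxiliary result. For the first, $W^\circ$ is a supremum of affine functions with slopes bounded by $C_\delta$, and a clean audit moves $a$ by at most $d$. Thus (1) gives $|\Psi^\circ|\le c+d(r+\ell)+2dC_\delta$.

Suppose the strategic firm violates at the current history. Subtracting the auxiliary version of (1) shows that $\Psi/a$ equals
$$D=\psi+\delta\{(1-d)u_{\mathsf A}-u_{\mathsf N}\},\tag{4}$$
and that
$$u=\delta u_{\mathsf N}+xD-x^\circ\psi=(x-x^\circ)\psi+\delta\{x(1-d)u_{\mathsf A}+(1-x)u_{\mathsf N}\}.\tag{5}$$
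The term $(x-x^\circ)\psi$ is never positive. If in addition $a>a^\circ$ and low effort is used at some information set, then $D\le0$ and
$$u\le\delta u_{\mathsf N}-\overline\alpha\psi.\tag{6}$$

Suppose instead that the firm complies and effort is high. Then $\Psi=-c+\delta a(u_{\mathsf A}-u_{\mathsf N})$ and
$$u=\gamma+\delta\{\overline\alpha u_{\mathsf A}+(1-\overline\alpha)u_{\mathsf N}\},\qquad \gamma=\ell-x^\circ\psi-\overline\alpha c/a.\tag{7}$$
For $a\ge a^\circ/2$ we have $\gamma\in[\ell/2,2\ell]$.

### 3.3 How large a gain can be

Let
$$\Phi(x,k)=x\Big(\frac xq\Big)^k+(1-x)\Big(\frac{1-x}{1-q}\Big)^k.$$
For $x>q$, this function increases from one to infinity as $k$ increases from zero. Define $\kappa>0$ by $\delta\Phi(\overline\alpha,\kappa)=1$. Differentiation shows that $\Phi$ increases in $x$ and decreases in $q$ when $x>q$ and $k>0$. In particular,
$$\delta\Phi(x,\kappa)\le1\qquad\text{for all }x\in[\underline\alpha,\overline\alpha].\tag{8}$$

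**Lemma 3.1.** *In every equilibrium, at every active history, $0\le u\le C_\delta(O^\dagger/O)^\kappa$. If $\tau_Y$ is the first active date with $O\le Y$, then $\mathbb E[\delta^{\tau_Y}\mid\text{functioning}]\le(Y/O_0)^\kappa$.*

*Proof.* Fix a continuation plan of the inspector. Against the committed firm it earns what it earns in the auxiliary problem. Against the strategic firm it earns at most $C_\delta$ more, so $u\le C_\delta$. It also earns no less. Indeed, if the firm violates at all later dates, replacing compliance by violation today changes the inspector's payoff by at most $-\ell+d(r+\ell+C_\delta)<0$. By the one-shot deviation principle, permanent violation minimizes that payoff. Hence $u\ge0$.

Let $\Delta$ be the supremum, over active histories, of the positive part of $u-C_\delta(O^\dagger/O)^\kappa$. This expression is nonpositive when $O\le O^\dagger$. Elsewhere the firm violates, and (5) and (8) bound it by $\delta\Delta$. Thus $\Delta=0$.

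Finally, (8) makes $\delta^tO_t^{-\kappa}$, set to zero after detection, a supermartingale conditional on functioning capacity. Optional stopping gives the last claim. ∎

To approach this upper bound, we need the value of a reward that is paid when the odds first fall to $O^\dagger$. From state $s$, let audits occur independently with probability $\overline\alpha$, and update the state as under violation and high effort. Let $\tau$ be the first date with $O\le O^\dagger$, let $n_\tau$ count the audits before it, and let $a_\tau$ be the belief at that date. Define
$$\omega(s)=\mathbb E\big[\delta^\tau(1-d)^{n_\tau}\mathbf 1\{\tau<\infty,\ a_\tau>a^\circ\}\big].$$
Thus $\omega=0$ if $a\le a^\circ$, and $\omega=1$ if $a>a^\circ$ and $O\le O^\dagger$.

**Lemma 3.2.** *The function $\omega$ is nonincreasing in $O$. If $O>O^\dagger$, the successors $s_{\mathsf A},s_{\mathsf N}$ under violation and high effort satisfy*
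$$\omega(s)=\delta\{\overline\alpha(1-d)\omega(s_{\mathsf A})+(1-\overline\alpha)\omega(s_{\mathsf N})\},\qquad (1-d)\omega(s_{\mathsf A})\ge\omega(s)/\delta.\tag{9}$$
*Moreover, $\omega(s)\asymp O^{-\kappa}$ uniformly for $a\ge a_1$ and $O^*q/\underline\alpha\le O\le d^{-2/\kappa}$.*

*Proof.* Along any sequence of signals, raising $O$ weakly raises $\tau$ and $n_\tau$ and weakly lowers $a_\tau$. This proves monotonicity. The equality in (9) conditions on the first signal. Substituting $\delta\omega(s_{\mathsf N})\le\omega(s)$ into it gives the inequality.

For the last claim we may assume $O>O^\dagger$. The process $\delta^tO_t^{-\kappa}$ is a martingale, is bounded up to $\tau$, and tends to zero on $\{\tau=\infty\}$. Since $O_\tau\in(O^\dagger q/\overline\alpha,O^\dagger]$, optional stopping gives $\mathbb E\delta^\tau\asymp O^{-\kappa}$. The event $\tau>d^{-1/2}$ contributes at most $\delta^{1/\sqrt d}=o(d^2)$. On its complement, $(1-d)^{n_\tau}\ge1-\sqrt d$ and $a_\tau\ge a_1(1-\sqrt d)>a^\circ$. ∎

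## 4 Lapses along a silence run

In this section $O_0>O^*$ is fixed. For small $d$, the firm then violates after every history $\mathsf N^t$, and even high effort leaves the audit probability below $p^*$. Date $t$ is a *lapse* if $\mathsf N^t$ is not a trap history. Equivalently, some information set of the inspector at $\mathsf N^t$ puts positive probability on low effort. We begin with an example and then turn to arbitrary sets of lapses.

### 4.1 A single lapse

**Example 4.1.** Let $(g,f,c,r,\ell,d,\delta)=(1,19,0.1,1,1,0.1,0.5)$, $(q,\underline\alpha,\overline\alpha)=(0.02,0.2,0.8)$, and $(a_0,O_0)=(0.35,1)$. Then $\pi_\delta=0.476$, $O^*=0.625$, $O^\dagger=0.710$, and $a^\circ=0.338$. The first clean audit lowers $a$ to $0.326<a^\circ$.

After that audit, permanent violation with low effort is an equilibrium, worth $-0.654$ to the inspector. If $O<O^*$, there is a second equilibrium. The firm complies and effort is high until an audit is missed, after which the first equilibrium is played. It is worth $-0.242$, and high effort is optimal because $\delta(0.654-0.242)>c$.

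Select the second equilibrium if the first audit occurs at date 0 or 2, and the first equilibrium otherwise. Equation (1) gives the following play along the silence run.

| Date | $O$ | $\Psi$ | $W$ | Effort | $p$ |
|---|---|---|---|---|---|
| 0 | 1 | 0.170 | −0.531 | high | 0.410 |
| 1 | 4.9 | −0.077 | −0.634 | low | 0.051 |
| 2 | 6.0 | 0.201 | −0.537 | high | 0.131 |
| 3 | 29.4 | 0.002 | −0.696 | high | 0.046 |

The values of $\Psi$ and $W$ are constant from date 3 onward. An audit at date 0 or 2 takes the odds to $0.025$ or $0.150$, so the selection is feasible. The relationship starts in the trap, leaves it after one missed audit, and returns after another. The second missed audit raises expected enforcement.

The example is simple because one audit takes $a$ below $a^\circ$. For a fixed prior and small $d$, this takes on the order of $1/d$ audits, and the continuation equilibria require a separate construction.

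### 4.2 Attainable gains

We use three pure action profiles, called *moves*.

| Move | Actions | Available when | Inspector's constraint | Gain |
|---|---|---|---|---|
| Low | violate, low effort | always | $D\le0$ | (5) |
| Trap | violate, high effort | $O>O^\dagger$ | $D\ge0$ | (5) |
| Compliance | comply, high effort | $O<O^*$, $a\ge a^\circ/2$ | $\delta a(u_{\mathsf A}-u_{\mathsf N})\ge c$ | (7) |

**Lemma 4.2.** *Assign an available move and a number $u$ to each active public history, updating states by Bayes' rule. Suppose the numbers are bounded and satisfy each move's constraint and gain equation. Then the moves form a sequential equilibrium with gains $u$.*

*Proof.* Every active public history has positive probability, so the filtering result supplies consistent beliefs. The firm's best-response value lies in $[0,g/(1-\delta)]$. Availability therefore makes its prescribed action the maximizer in its Bellman equation at each history. The bounded function $W^\circ(a)+au$ solves the inspector's Bellman equation (1), and the prescribed effort attains the maximum. ∎

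Call a number *attainable at $s$* if it is the initial gain of such an assignment started at $s$. Attainable gains lie in $[0,C_\delta]$ by Lemma 3.1. Put
$$\theta=\delta^{-1/2},\qquad \underline z=\frac{3Bd}{1-\sqrt\delta}.$$

**Proposition 4.3.** *There are positive constants $\Gamma,\nu,\overline z$, with $\Gamma\overline z^{\,\nu}\le\min\{\theta-1,1/2\}$, such that the following holds. For every state $s$ and every $z\in[\underline z,\overline z]$, some attainable gain lies in*
$$\big[z\,\omega(s),\ (z+\Gamma z^{1+\nu})\,\omega(s)\big]\subseteq[z\,\omega(s),\ \theta z\,\omega(s)].\tag{10}$$

The proof is in Appendix A. The proposition supplies rewards of every size between order $d\,\omega$ and order $\omega$, with a relative error that vanishes for small rewards.

We will also use the following consequence of (4) and (9). At a state with $a>a^\circ$ and $O>O^\dagger$, for any $z\ge0$, the trap move satisfies its constraint whenever
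$$u_{\mathsf A}\ge z\,\omega(s_{\mathsf A})\quad\text{and}\quad u_{\mathsf N}\le\theta z\,\omega(s_{\mathsf N}).\tag{11}$$
The reason is that $(1-d)\omega(s_{\mathsf A})\ge\omega(s)/\delta\ge\theta\omega(s_{\mathsf N})$, so $D\ge\psi>0$.

### 4.3 The possible sets of lapses

Let $S$ be a set of dates. Let $O_t(S)$ be $O_0$ multiplied by $F$ for each date before $t$ that is in $S$, and by $G$ for each date before $t$ that is not. For $t\in S$, let $k_t$ be the largest $k$ with $\{t-k+1,\ldots,t\}\subseteq S$. Define
$$I(S)=\sup_{t\in S}\ \delta^{-k_t}O_t(S)^\kappa,\qquad I(\varnothing)=0.$$

**Theorem 4.4.** *Maintain Assumption 2.1 and fix $O_0>O^*$. There are constants $c_1,c_2>0$ such that, for all sufficiently small $d$ and all $S$:*

1. *If $S$ is the set of lapses of some sequential equilibrium, then $I(S)\le c_2/d$.*
2. *If $I(S)\le c_1/d$, then $S$ is the set of lapses of a sequential equilibrium in pure public strategies.*

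*Proof.* Write $u_t$ for the gain at $\mathsf N^t$ and $\psi_0=\psi(a_0)$.

*Necessity.* At a lapse, (6) gives $u_{t+1}\ge(u_t+\overline\alpha\psi_0)/\delta$. Gains are nonnegative, so (3) implies $u_{t+1}\ge\delta^{-k_t}\overline\alpha d/B$ for $t\in S$. A missed audit multiplies the equilibrium odds by at least $F$ at a lapse and by $G$ at any other date. The odds at $t+1$ are therefore at least $O_t(S)$. Lemma 3.1 gives $u_{t+1}\le C_\delta(O^\dagger/O_t(S))^\kappa$, and the two bounds prove part 1.

*Sufficiency.* We will take $c_1\le1$. The set $S$ is finite because $O_t(S)\to\infty$. At $\mathsf N^t$, prescribe the low move if $t\in S$ and the trap move otherwise. The state is $s_t=(a_0,O_t(S))$. Let $s_t^{\mathsf A}$ be its clean-audit successor, and write $\omega_t=\omega(s_t)$ and $\omega_t^{\mathsf A}=\omega(s_t^{\mathsf A})$. The sequence $\omega_t$ is nonincreasing. By Lemma 3.2, there is a constant $Z\ge1$, independent of $S$ and $c_1$, with
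$$O_t(S)^{-\kappa}/Z\le\omega_{t+1}\le Z\omega_t^{\mathsf A}\qquad(t\in S).$$
Put $\zeta=\overline z/(2\theta Z)$, which exceeds $\underline z$ for small $d$. We choose attainable gains $b_t$ at $s_t^{\mathsf A}$ and define $u_t$ backward by (5), maintaining $0\le u_t\le\theta\zeta\omega_t$.

For $t\notin S$, choose $b_t\in[\zeta\omega_t^{\mathsf A},\theta\zeta\omega_t^{\mathsf A}]$. After the last date in $S$, take the bounded solution of (5). By (9), it lies in $[\zeta\omega_t,\theta\zeta\omega_t]$. At any $t\notin S$, (9) carries the upper bound from $t+1$ to $t$, and (11) verifies the constraint. In addition,
$$u_t\ge\delta\overline\alpha(1-d)b_t\ge\overline\alpha\zeta\omega_t\qquad(t\notin S).\tag{12}$$

For $t\in S$, suppose for the moment that
$$u_{t+1}\ge\theta\underline z+Bd/\delta,\tag{13}$$
and set
$$y_t=\frac{u_{t+1}-\psi_0/\delta}{(1-d)\omega_t^{\mathsf A}}.$$
Then $\theta\underline z\le y_t\le2Zu_{t+1}/\omega_{t+1}\le\overline z$. Hence $y_t=z+\Gamma z^{1+\nu}$ for some $z\in[\underline z,\overline z]$. Proposition 4.3 provides $b_t$ with
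$$(1-\Gamma y_t^\nu)\,y_t\omega_t^{\mathsf A}\le b_t\le y_t\omega_t^{\mathsf A}.$$
By (4), $-\delta\Gamma y_t^\nu u_{t+1}\le D\le0$. Low effort is therefore optimal, and (5) gives
$$\delta(1-\Gamma y_t^\nu)u_{t+1}-Bd\le u_t\le\delta u_{t+1}.\tag{14}$$
In particular, the upper bound on $u_t$ is maintained.

It remains to verify (13). Consider a maximal block $\{n-k,\ldots,n-1\}\subseteq S$, and proceed backward from $n$. The upper bound in (14) gives $u_{n-i}\le\delta^i\theta\zeta\omega_n$. Consequently $y_{n-1-i}\le\delta^i\overline z$ and $\Gamma y_{n-1-i}^\nu\le\delta^{i\nu}/2$. Let $P=\prod_{i\ge0}(1-\delta^{i\nu}/2)$, a positive constant. For $0\le i\le k$, (12) and the lower bound in (14) yield
$$u_{n-i}\ge P\delta^iu_n-\frac{Bd}{1-\delta}\ge\frac{P\overline\alpha\zeta}{Z}\,\delta^kO_{n-1}(S)^{-\kappa}-\frac{Bd}{1-\delta}\ge d\Big(\frac{P\overline\alpha\zeta}{Zc_1}-\frac B{1-\delta}\Big).$$
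The right side of (13) is a constant multiple of $d$. For a small enough constant $c_1$, the last display thus establishes (13) at each step, as well as $u_t\ge0$.

After a first audit at date $t$, continue with an assignment attaining $b_t$. Lemma 4.2 shows that the result is an equilibrium, and its set of lapses is $S$. ∎

The factor $\delta^{-k_t}$ in the index is the growth of the reward owed to an inspector who has waited for $k_t$ periods. A single date of high effort resets this obligation. It does so at a reputational cost, because a missed audit under high effort multiplies the odds by $G$ rather than $F$.

### 4.4 Exits and the silence bound

An *exit* is a trap date followed by a lapse.

**Corollary 4.5.** *Under the hypotheses of Theorem 4.4, each finite set of dates is a set of lapses for all sufficiently small $d$. The largest $N$ for which every subset of $\{0,\ldots,N-1\}$ is a set of lapses, and the largest number of exits in any equilibrium, are respectively*
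$$\frac{\log(1/d)}{\log\max\{F^\kappa/\delta,\ G^\kappa\}}+\mathcal O(1)\qquad\text{and}\qquad\frac{\log(1/d)}{\kappa\log(FG)}+\mathcal O(1).$$

*Proof.* The index of a finite set is finite and independent of $d$. For $S\subseteq\{0,\ldots,N-1\}$, we have $I(S)\le\delta^{-1}O_0^\kappa\max\{F^\kappa/\delta,G^\kappa\}^{N-1}$, with equality for the whole set or for $\{N-1\}$. If there are $n\ge1$ exits, at least $n$ trap dates and $n-1$ lapses precede the last lapse. Thus $I(S)\ge\delta^{-1}(O_0G^nF^{n-1})^\kappa$, with equality for $\{1,3,\ldots,2n-1\}$. Now apply both parts of the theorem. ∎

Let $K^*$ be the least $k$ such that $\mathsf N^t$ is a trap history for all $t\ge k$ in every equilibrium. This is the best number that could replace $K^P$. Write
$$\mathrm{KL}=\overline\alpha\log\frac{\overline\alpha}q+(1-\overline\alpha)\log\frac{1-\overline\alpha}{1-q}.$$

**Corollary 4.6.** *Under the same hypotheses, as $d\to0$,*
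$$K^*=(1+o(1))\frac{\log(1/d)}{\kappa\log F},\qquad\frac{K^*}{K^P}\to\frac{\kappa_0}\kappa,\qquad\frac{\mathrm{KL}}{\log(\overline\alpha/q)}\le\frac{\kappa_0}{\kappa}<1.$$

*Proof.* Since $O_t(S)\ge O_0F^t$, part 1 of the theorem bounds $K^*$ from above. For the lower bound, let $k=\lceil\sqrt{\log(1/d)}\rceil$. Let $S$ consist of $t$ and all earlier dates not divisible by $k$. Then
$$\log I(S)\le k\log(1/\delta)+\kappa\{\log O_0+t\log F+(t/k+1)\log(G/F)\}.$$
For fixed $\varepsilon\in(0,1)$ and $t=\lfloor(1-\varepsilon)\log(1/d)/(\kappa\log F)\rfloor$, this is eventually below $\log(c_1/d)$. Part 2 then makes $t$ a lapse.

By (2), $K^P=\log(1/d)/(\kappa_0\log F)+\mathcal O(1)$. Finally, $e^{\kappa\mathrm{KL}}\le\Phi(\overline\alpha,\kappa)=1/\delta<(\overline\alpha/q)^\kappa$, where the first inequality is Jensen's. ∎

The lower bound on the ratio does not involve $\delta$. It exceeds $0.71$ for the rates $(q,\overline\alpha)=(0.02,0.8)$ of [L, Example 4.5], and it tends to one as $\overline\alpha\to1$. Hence no factor below one can be applied to $K^P$ throughout the range of his theorem.

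## 5 Welfare over the whole relationship

Society loses $\mathcal H$ from an undetected violation, $K_0$ from a termination, and $C_s$ from an audit. A *compression* raises $q$ and lowers $\overline\alpha$ while preserving $\mu_0q+(1-\mu_0)\overline\alpha$.

Lukyanov proves that compression lowers expected discounted loss over $n\ge2$ periods, in every equilibrium, under two conditions [L, Lemma 5.4 and Proposition 5.5]. The first is $d(\mathcal H-K_0)>C_s$. The second is that, under both technologies, $n-1$ consecutive clean audits leave beliefs in the sufficient region. We ask when this ranking extends to the infinite horizon.

Fix $\mathcal H$ and $K_0\ge0$, and let $C_s=c_sd$ with $0\le c_s<\mathcal H-K_0$. Fix $\overline\alpha'\in(p^*,\overline\alpha)$ and $\beta>1/\kappa_0$. Let the initial odds be $O_0=d^{-\beta}$, and let the compressed technology be $(q',\overline\alpha')$ with $q'=q+(\overline\alpha-\overline\alpha')/O_0$. By (2) and $\overline\alpha'/q'<\overline\alpha/q$, both of Lukyanov's conditions hold for each fixed $n$ when $d$ is small.

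**Theorem 5.1.** *Maintain Assumption 2.1 and this specification, and let $d$ be sufficiently small.*

1. *If $\beta>2/\kappa$, compression lowers lifetime expected loss, whichever equilibria are played under the two technologies.*
2. *If $\beta<2/\kappa$, the original technology has an equilibrium whose lifetime loss is below that of every equilibrium of the compressed technology.*

*Proof.* Write $\epsilon=1-\mu_0$. Consider first the benchmark with permanent violation and high effort. With $b=\mathcal H-K_0-c_s>0$, its loss at audit rate $x$ is
$$J(x)=\frac{\lambda_0C_sx}{1-\delta}+a_0\frac{\mathcal H-bdx}{1-\delta+\delta dx},\qquad J''(x)=\frac{2a_0\delta d^2\{\delta\mathcal H+(1-\delta)b\}}{(1-\delta+\delta dx)^3}\asymp d^2.$$
Compression is a mean-preserving contraction, and it lowers the variance of the audit rate by an amount $\asymp\epsilon$. It therefore lowers benchmark loss by an amount $\asymp\epsilon d^2$.

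In an equilibrium, let $n_C$ be the expected discounted number of periods in which a strategic firm complies. Let $n_L$ be the corresponding number in which a functioning inspector uses low effort. Both expectations are unconditional. Given the types, and with benchmark play afterward, one period of compliance changes loss by $-\mathcal H+\mathcal O(d)$. One period of low effort changes it by $\mathcal O(d)$. Telescoping over dates gives
$$\text{equilibrium loss}-\text{benchmark loss}=-(\mathcal H+\mathcal O(d))\,n_C+\mathcal O(d)\,n_L.\tag{15}$$

Compliance requires $O\le O^\dagger$, at which point functioning capacity has probability at least $1/(1+O^\dagger)$. Lemma 3.1 therefore gives $n_C=\mathcal O(\epsilon O_0^{-\kappa})$. Up to date $d^{-1/2}$ we have $a\ge a_1$. At such dates, (3), (6), and Lemma 3.1 permit low effort only if $O^\kappa=\mathcal O(1/d)$. Later dates have discounted weight smaller than any power of $d$. A second application of Lemma 3.1 gives $n_L=\mathcal O(\epsilon O_0^{-\kappa}/d)$. Thus (15) is $\mathcal O(\epsilon d^{\beta\kappa})$.

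Let $\kappa'>\kappa$ solve $\delta\Phi(\overline\alpha',\kappa')=1$ at the original $q$. Since $q<q'<\underline\alpha$, inequality (8) holds for the compressed technology with exponent $\kappa'$. The preceding bounds used the exponent only through (8). Under compression, (15) is therefore $\mathcal O(\epsilon d^{\beta\kappa'})$. If $\beta\kappa>2$, both corrections are $o(\epsilon d^2)$, which proves part 1.

For part 2, use the trap move under the original technology for as long as $a>a^\circ$ and $O>O^\dagger$. At the first state where either inequality fails, continue with an attainable gain in $[\overline z\omega,\theta\overline z\omega]$. By (9), the gains at all earlier states also lie in these intervals. By (11) and Lemma 4.2, this is an equilibrium. Its initial gain is at least $\overline z\,\omega(a_0,O_0)\asymp O_0^{-\kappa}$.

In this equilibrium, low effort occurs only after the odds reach $O^\dagger$ or after date $d^{-1/2}$. Hence $n_L=\mathcal O(\epsilon O_0^{-\kappa})$. Apply the telescoping argument to the functioning inspector's payoff. That payoff exceeds its benchmark level by at most $\{2\ell n_C+\mathcal O(d)n_L\}/\epsilon$. It exceeds that level by at least $a_0$ times the initial gain, because $W^\circ$ is at least the benchmark payoff. It follows that $n_C\asymp\epsilon O_0^{-\kappa}$.

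By (15), this equilibrium improves on its benchmark by an amount $\asymp\epsilon d^{\beta\kappa}$. Since $\beta\kappa<\min\{2,\beta\kappa'\}$, the improvement exceeds the benchmark advantage of compression plus the correction in any compressed equilibrium. ∎

Part 2 applies on the interval $1/\kappa_0<\beta<2/\kappa$, which is nonempty when $\kappa_0/\kappa>1/2$. By Corollary 4.6, this holds at every discount factor for the rates $(0.02,0.8)$. Compression then wins over any fixed horizon $n\ge2$ once $d$ is small, yet it can lose over the whole relationship. It slows the recovery of a functioning inspector's reputation and so postpones any spell of compliance.

## 6 Implications and scope

Violation together with maximum effort need not signal that the relationship has settled. Outside the sufficient region, the same primitives and priors can support uninterrupted high effort, alternation, or long stretches of low effort. A prediction about the order of these events requires an equilibrium selection, such as a restriction on how play may depend on the date of the first audit.

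The general results fix the discount factor and then take $d$ to be small. Their constants are not uniform in $\delta$, and they do not describe patient players at a fixed detection probability. The assumption $\underline\alpha<p^*$ is substantive, since it lets low effort serve as a punishment at every belief. The genericity condition is used only to steer beliefs past the narrow interval $[O^*,O^\dagger]$, where the firm's response to high effort depends on continuation play. We leave open the sets with index between $c_1/d$ and $c_2/d$, and the welfare ranking at $\beta=2/\kappa$.

## 7 Conclusion

With weak detection, and when only high effort deters, Lukyanov's entry theorem is close to the most that can be said about a silence run in every equilibrium. Effort eventually stays high. Before then, its lapses are limited, up to a constant factor, only by the size of the reward that the inspector's reputation can still support. The exponent governing that reward determines the best silence bound, the number of possible exits, and the prior at which the finite-horizon case for compression becomes a lifetime one.

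## Appendix A. Proof of Proposition 4.3

### A.1 Set iteration

Let $\overline u=2\ell/(1-\delta)$ and $U_0(s)=[0,\overline u]$. Let $U_{k+1}(s)$ contain the gains generated by an available move that satisfies its constraint, using continuation gains from $U_k$ at the two successor states.

We first check that $U_1\subseteq U_0$. For a low or trap move, the constraint gives $xD\ge x^\circ D$. Equation (5) then implies
$$0\le\delta\{x^\circ(1-d)u_{\mathsf A}+(1-x^\circ)u_{\mathsf N}\}\le u\le\delta\overline u.$$
For a compliance move, use (7) and $\gamma\in[\ell/2,2\ell]$.

The sets $U_k(s)$ are consequently compact and decreasing in $k$. There are only three moves, so compactness shows that each point of $\bigcap_kU_k(s)$ is generated from the intersections at the successor states. Each such point is therefore attainable. Since $U_{k+1}\subseteq U_k$, a gain built by finitely many moves from points of $U_k$ belongs to $U_{k+1}$, provided at least one move is used.

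By compactness, it suffices to prove the following for every $k$.

- **(P1)** For every $s$ and $z\in[\underline z,\overline z]$, the set $U_k(s)$ meets the first interval in (10).
- **(P2)** If $O<O^*$ and $a\ge a^\circ/2$, then $U_k(s)$ meets $[\ell/2,\overline u]$.

The constants chosen below satisfy $\overline z\le\ell/2$, so both statements hold for $k=0$. Assume them for $k$. Taking $z=\underline z$ in (P1) shows that every $U_k(s)$ contains a point of $[0,\theta\underline z]$. Call such a point a *floor*.

### A.2 The immediate cases

For (P2), use the compliance move, with a point from (P2) after $\mathsf A$ and a floor after $\mathsf N$. The constraint holds because $c$ and $\underline z$ tend to zero. The gain is at least $\gamma\ge\ell/2$.

For (P1) with $a\le a^\circ$, we have $\omega=0$ at the state and at its successors. The low move with zero continuation gains has $D=\psi\le0$ and generates zero.

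For (P1) with $a>a^\circ$ and $O>O^\dagger$, use the trap move with points from (P1) for the same $z$. The constraint follows from (11). The gain lies in the required interval by (5) and (9).

The remaining case is $a>a^\circ$ and $O\le O^\dagger$, where $\omega=1$.

### A.3 A path to compliance

Start more generally at a state with $a\ge3a^\circ/4$ and $O\le O^\dagger$. Define a path of states as follows. When the odds are at most $O^\dagger$, use the low move and follow $\mathsf N$. Otherwise use the trap move and follow $\mathsf A$. The signal not followed leads to a *side state*.

By Assumption 2.1, there is an integer $j\ge1$ with $F(q/\overline\alpha)^j<1<F(q/\overline\alpha)^{j-1}$. The odds on the path never exceed $FO^\dagger$. From above $O^\dagger$, they return to $(0,O^\dagger]$ within $j$ steps. From $[O^*,O^\dagger]$, they fall below $O^*$ after $j+1$ steps, because $O^\dagger/O^*\to1$. Hence any $n_0=2j+2$ consecutive states on the path include one with $O<O^*$.

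Put $m=\frac\delta2\min\{\underline\alpha,1-\overline\alpha\}$ and $z_*=\frac\ell2(m/2)^{n_0}$. Fix a target $z_0=z\in[\underline z,z_*]$. At step $i$, select a gain $b_i\le\theta z_i$ from $U_k$ at the side state. Define $z_{i+1}$ as the gain on the path that makes (5) equal to $z_i$:
$$z_i=e_i+v_ib_i+w_iz_{i+1},\qquad e_i=(x-x^\circ)\psi.$$
The weights $(v_i,w_i)$ are $(\delta\underline\alpha(1-d),\delta(1-\underline\alpha))$ for a low move and $(\delta(1-\overline\alpha),\delta\overline\alpha(1-d))$ for a trap move. Both weights are at least $m$, and their sum is at most $\delta$.

While $a\ge a^\circ/2$ we have $|e_i|\le Bd$. Since $\delta\theta=\sqrt\delta$, induction gives
$$w_i(z_{i+1}-\theta z_i)\ge(1-\sqrt\delta)z_i-Bd\ge2Bd.$$
Consequently,
$$\theta z_i\le z_{i+1}\le2z_i/m,\qquad\delta(z_{i+1}-b_i)\ge2Bd.\tag{16}$$
In particular, $z_i\ge\underline z$, so a floor is always a permissible choice of $b_i$.

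Stop at the first $n\ge1$ at which $z_n\ge z_*$ and the odds are below $O^*$. The choice of $z_*$ ensures that $z_n\le\ell/2$. Geometric growth gives $n=\mathcal O(\log(1/d))$. Thus $a$ falls by a factor of only $1-o(1)$ along the path, which justifies the bound $a\ge a^\circ/2$ at every step.

All constraints hold by (3), (4), and (16). At a low move, $D\le Bd-2Bd<0$. At a trap move, $D\ge-Bd+2Bd-dz_{i+1}\ge0$, since $z_{i+1}\le\ell/2\le B$.

By (P2), the last state has a point $\hat u\in U_k$ with $z_n\le\hat u\le\overline u$. Replace $z_n$ by $\hat u$, keeping the side gains fixed. This weakly raises every gain on the path, which preserves every constraint. We obtain a point of $U_{k+1}(s)$ in $[z,z+\overline u\prod_{i<n}w_i]$.

To bound the product, observe that
$$z_n\prod_{i<n}w_i=z\prod_{i<n}\Big(1-\frac{e_i+v_ib_i}{z_i}\Big),\qquad\sum_{i<n}\frac{|e_i|}{z_i}\le\frac{Bd}{\underline z}\sum_{i\ge0}\theta^{-i}=\frac13.$$
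Each factor on the right equals $w_iz_{i+1}/z_i$ and is positive. With $Q=2\overline u/z_*$, the point we have constructed therefore lies in
$$\Big[z,\ z+Qz\exp\Big(-m\sum_{i<n}b_i/z_i\Big)\Big].\tag{17}$$

### A.4 Reducing the error

We apply the construction twice. First use floors at all side states. By (17), whenever $a\ge3a^\circ/4$, $O\le O^\dagger$, and $z\in[\underline z,z_*]$, the set $U_{k+1}(s)\subseteq U_k(s)$ meets $[z,(1+Q)z]$.

Now start at a state with $a>a^\circ$ and $O\le O^\dagger$. The side state of every low move has $a\ge3a^\circ/4$ and $O\le O^\dagger$. At each low move with $(1+Q)z\le z_i<z_*$, the first application lets us choose $b_i\in[z_i/(1+Q),z_i]$. Use floors at the other steps.

The indices with $(1+Q)z\le z_i<z_*$ are consecutive and precede $n$. By (16), their number is at least $\log(1/z)/\log(2/m)-\mathcal O(1)$. At least one in every $n_0$ of them is a low move. Hence
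$$m\sum_{i<n}\frac{b_i}{z_i}\ge\nu\log(1/z)-\mathcal O(1),\qquad\nu=\frac{m}{(1+Q)\,n_0\log(2/m)}.$$
By (17), $U_{k+1}(s)$ meets $[z,z+\Gamma z^{1+\nu}]$ for a constant $\Gamma$.

The constants $\Gamma$ and $\nu$, and the required smallness of $d$, do not depend on $k$. Moreover, $\Gamma$ and $\nu$ do not depend on $\overline z$. We may therefore fix $\overline z\le z_*$ with $\Gamma\overline z^{\,\nu}\le\min\{\theta-1,1/2\}$. This proves (P1) for $k+1$ and completes the induction. ∎

## References

Abreu, D., D. Pearce, and E. Stacchetti (1990). Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58, 1041–1063.

Becker, G. S. (1968). Crime and punishment: An economic approach. *Journal of Political Economy* 76, 169–217.

Cripps, M. W., G. J. Mailath, and L. Samuelson (2004). Imperfect monitoring and impermanent reputations. *Econometrica* 72, 407–432.

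Dilmé, F., and D. F. Garrett (2019). Residual deterrence. *Journal of the European Economic Association* 17, 1654–1686.

Fudenberg, D., and E. Maskin (1991). On the dispensability of public randomization in discounted repeated games. *Journal of Economic Theory* 53, 428–438.

Green, E. J., and R. H. Porter (1984). Noncooperative collusion under imperfect price information. *Econometrica* 52, 87–100.

Levine, D. K. (2021). The reputation trap. *Econometrica* 89, 2659–2678.

[L] Lukyanov, G. (2026). Audit silence and the capacity trap. arXiv:2509.04035, version dated September 2026.

Mailath, G. J., and L. Samuelson (2001). Who wants a good reputation? *Review of Economic Studies* 68, 415–441.

Marinovic, I., and M. Szydlowski (2022). Monitoring with career concerns. *RAND Journal of Economics* 53, 404–428.

Wald, A. (1944). On cumulative sums of random variables. *Annals of Mathematical Statistics* 15, 283–296.
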